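\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}

\newcommand{\bel}{\textsc{Beluga}}
\newcommand{\cb}[1]{\lceil #1\rceil}
\newcommand{\ms}[1]{[\![#1]\!]}
\newcommand{\gd}[1]{\langle #1\rangle}
\newcommand{\seq}{\Longrightarrow}
\newcommand{\Case}{\mathsf{Case}}
\newcommand{\Any}{\mathsf{Any}}
\newcommand{\Try}{\mathsf{Try}}
\newcommand{\nat}{\mathsf{nat}}
\newcommand{\eq}{\mathsf{eq}}
\newcommand{\su}{\mathsf{s}\,}
\newcommand{\tg}{\mathsf{tag}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\nx}{\mathsf{next}\,}
\newcommand{\cons}{\mathsf{cons}}
\newcommand{\V}{\mathcal V}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Induction on Generalized Goals Is Complete for\\ $\forall\exists$ Meta-Theorems in Core Beluga}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
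We extend Schwartzentruber and Pientka's focusing calculus for the core of \bel{} with a rule for automatic induction. Its invariant is read off from the current goal, the current assumptions and atomic facts provable in LF. Only the LF objects in them may be generalized. Over any LF signature containing natural numbers and their equality, the resulting calculus derives every $\forall\exists$ statement that can be proved by non-mutual induction with arbitrary lemmas. Given a tagged union of the atomic types, the same holds for statements of any shape and for proofs by logical relations, provided the indices quantified over in the inductions can be instantiated. For first-order signatures with non-empty sorts, generalization can be removed too. With a fixed finite library of elementary facts, induction on the \emph{entire} current sequent derives every $\forall\exists$ statement that has a first-order proof. With neither generalization nor a library, completeness fails.
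\end{abstract}

\section{Introduction}

Most proofs about programming languages are inductive, and much of the work in mechanizing them goes into finding the right lemmas. In \bel{}, a language is specified in the logical framework LF, and its properties are proved in a first-order logic over contextual LF objects. Schwartzentruber and Pientka \cite{SP} give a focusing calculus for the induction-free core of this logic and build a tactic on it. The tactic performs one induction, on a statement and a variable supplied by the user, and searches for the rest of the proof. Their paper ends by proposing to add automatic induction to the calculus itself.

An automatic rule has to obtain its invariant from somewhere, and the usual source is the sequent at hand \cite{BM,BMS}. The received view is that this cannot be enough: cut cannot be eliminated from inductive proofs, so a prover must invent formulas as well as terms \cite{Bundy,Wirth}. There is good evidence for this view. Universal theorems of arithmetic can require invariants with arbitrarily many quantifier alternations \cite{HW}, and cyclic proofs do not admit cut elimination either \cite{MT}. One would therefore expect a calculus with automatic induction to prove far less than a user who supplies lemmas.

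In this paper we show that nothing need be lost. An induction hypothesis is an assumption, so it can become part of the next invariant. Nested inductions can in this way assemble invariants of any logical complexity. We prove four results. In each, the calculus is compared with the logic that has cut and allows arbitrary invariants in the same non-mutual induction schemes.

\begin{enumerate}
\item Suppose the signature contains natural numbers and their equality. Then focusing, together with induction on a term-level generalization of the current sequent, is complete for $\forall\exists$ statements (Theorem~\ref{thm:complete}a). Dependent types, higher-order abstract syntax (HOAS) and context variables are all allowed. The eliminated lemmas may have any shape, and their proofs may be classical.
\item Suppose in addition that a tagged union of the atomic types is in scope. Then completeness extends to all statements and to proofs with inductive and stratified types, as long as the indices quantified over in the induction axioms can be instantiated (Theorem~\ref{thm:complete}b).
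\item For a first-order signature with non-empty sorts, no generalization is needed. There is a finite library, depending only on the signature, with which induction on the whole sequent derives every $\forall\exists$ statement that has a first-order proof (Theorem~\ref{thm:whole}).
\item Generalization cannot be dropped from the first result, nor the library from the third (Theorem~\ref{thm:limit}).
\end{enumerate}

These results concern provability, and we make no claim about efficiency. The choices that would have gone into a lemma reappear as choices of inductions and of LF objects.

\section{Beluga with induction}

We first explain the main idea informally. We then define the logic and the focusing calculus, and prove that they agree.

\subsection{Encoding lemmas as inductions}

Weak-head normalization for the simply-typed lambda-calculus, the running example of \cite{SP}, is the statement
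\[
\Pi A{:}(\vdash\mathsf{tp}).\ \Pi M{:}(\vdash\mathsf{term}\ A).\ \cb{\vdash\mathsf{halts}\ M}.
\]
The existential quantifier over values is packaged in the LF family $\mathsf{halts}$. Type preservation and the Church--Rosser property can be written in the same form. The lemmas used to prove such statements are often much more complex than the statements themselves.

To see how new formulas can arise from old ones, suppose that the goal is $B$ and that $H(a)$ is an assumption. We would like to use $H(b)$ as a lemma. The sequent is the instance $n=1$ of
\[
1=n\to H(a)\to B .
\]
Induction on $n$, followed by inversion on the equation, leaves one case. Its goal is still $B$, and it has the induction hypothesis $1=0\to H(a)\to B$. This hypothesis carries no information, but its shape is new. The sequent is now the instance $m=1$, $x=a$ of
\[
\forall x.\ H(x)\to(m=0\to H(x)\to B)\to B ,
\]
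and we perform a second induction, on $m$. The case $m=0$ is a tautology, and the cases $m\ge2$ follow at once from their predecessors. In the case $m=1$ we are back at the goal $B$, and the induction hypothesis is the cut rule for all instances of $H$.

The hypothesis left by the first induction can now play the role of $H(a)$. Generalizing its numeral $1$ and instantiating it to $0$ makes its false premise true. By repeating these steps we obtain cuts on larger and larger formulas. The formal proof must also deal with two obstacles: every formula built in this way ends in the current goal, and LF types may be empty.

\subsection{Theoretical foundation}

\subsubsection{Grammar}

We take contextual LF from \cite{NPP,SP}. A meta-type $U$ is a contextual type $(\Psi\vdash P)$ or a context schema. The judgment $\Delta\Vdash C\Leftarrow U$ says that $C$ is an object of type $U$ in the meta-context $\Delta$. A \emph{telescope} over $\Delta$ is a list of declarations $\Theta$ such that $\Delta,\Theta$ is a meta-context. We write $\Delta\Vdash\theta\Leftarrow\Theta$ if $\theta$ assigns well-typed objects over $\Delta$ to the variables of $\Theta$. If such a $\theta$ exists, $\Theta$ is \emph{inhabited in $\Delta$}.

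In this section we use only structural properties of LF. Variables are objects of their types, and typing is stable under weakening, removal of unused declarations, exchange of independent declarations, and meta-substitution $\ms\theta$. The results therefore remain valid when parameter and substitution variables are added.

Computation-level types, or formulas, are
\[
\tau,F,G,H\ ::=\ \cb U\ \mid\ \tau_1\to\tau_2\ \mid\ \Pi X{:}U.\,\tau ,
\]
where $U$ is not a schema in $\cb U$. We call the types $\cb U$ \emph{atoms} and denote them by $A,B,R$. We identify $\tau_1\to\Pi X{:}U.\tau_2$ with $\Pi X{:}U.\tau_1\to\tau_2$ for $X$ not free in $\tau_1$, since focusing does not distinguish them. Every formula then has the form
\[
F=\Pi\Theta.\,\vec F\to A ,
\]
with \emph{antecedents} $\vec F=F_1,\dots,F_k$ and \emph{head} $A$. A \emph{$\forall\exists$ statement} is a closed formula whose antecedents are atoms.

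The \emph{components} of $F$ are $F$ itself and the components of the $F_j$, counted as occurrences. The \emph{outer scope} of a component is the concatenation of the telescopes of the components that properly contain it. Its \emph{scope} is its outer scope followed by its own telescope.

\subsubsection{Sequent calculus and induction schemes}

We write $\Delta;\Gamma\vdash\tau$, and say that $\tau$ is \emph{purely provable}, for provability in the computation-level sequent calculus of \cite{SP} with cut. This calculus has the intuitionistic rules for $\to$ and $\Pi$. An assumption $\cb U$ may be unboxed to a fresh variable $X{:}U$, and $\cb U$ holds if $\Delta\Vdash C\Leftarrow U$ for some $C$. We use LF typing in this last rule, since the way in which $C$ is found plays no role here.

Our format for induction is modelled on the call patterns of Pientka and Abel \cite{PA}. A \emph{scheme} consists of a closed meta-context $\Xi$ and finitely many cases. Case $i$ has a closed meta-context $\Xi_i$, a pattern $\Xi_i\Vdash\theta_i\Leftarrow\Xi$, and recursive calls $\Xi_i\Vdash\rho_{ij}\Leftarrow\Xi$ for $1\le j\le r_i$. For an \emph{invariant} $\tau$ over $\Delta_p,\Xi$, put
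\[
\Case_i(\tau)=\Pi\Xi_i.\ \ms{\rho_{i1}}\tau\to\dots\to\ms{\rho_{ir_i}}\tau\to\ms{\theta_i}\tau .
\]
The corresponding \emph{induction axiom} is
\[
\Pi\Delta_p.\ \Case_1(\tau)\to\dots\to\Case_n(\tau)\to\Pi\Xi.\,\tau .
\]
Structural induction over a family of LF objects or over a context has this form. Case analysis and inversion are schemes without calls. A scheme has a single invariant, so mutual induction is not included.

We fix an arbitrary set of schemes. A formula is \emph{provable with lemmas} if it is purely provable from finitely many induction axioms. For the rest of this section we assume that the signature declares $\nat$, with constructors $0$ and $\mathsf s$, and $\eq:\nat\to\nat\to\mathsf{type}$, with constructor $\mathsf{refl}$. We also assume that the following schemes are available, where $n$ has type $(\vdash\nat)$:
\[
\begin{array}{lll}
(\mathrm N)&\Xi=n&\text{with cases }\tau(0)\text{ and }\Pi n.\,\tau(n)\to\tau(\su n),\\
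(\mathrm E_0)&\Xi=n,\ e{:}(\vdash\eq\ (\su n)\ 0)&\text{with no cases},\\
(\mathrm E_1)&\Xi=n,\ e{:}(\vdash\eq\ 1\ (\su n))&\text{with the single case }\tau(0,\mathsf{refl}).
\end{array}
\]
These are ordinary induction on numbers and two instances of inversion.

\paragraph{Datatypes.} The following notions are used only in Theorem~\ref{thm:complete}b. Logical relations need computation-level datatypes, such as the stratified type $\mathsf{Reduce}$ of \cite{SP}. We regard their instances as further atoms $\cb U$, where the only objects of $U$ are variables and no type depends on them. Their constructors are assumptions in $\Gamma$. Their elimination principles are \emph{extended schemes}, in which $\Case_i(\tau)$ may be any fixed expression built from atoms and instances of $\tau$ by $\to$ and $\Pi$.

A \emph{vocabulary} $\V$ is a finite list of atoms $A_1,\dots,A_r$, where $A_j$ is over a closed meta-context $\Theta_j$ that has a closed instance $\delta_j$. We take the $\Theta_j$ to be disjoint. We also assume that every atom is listed twice and that $\cb{\vdash\eq\ 0\ 0}$ is listed. Let $\Omega=\Theta_1,\dots,\Theta_r$. The \emph{tagged union} of $\V$ is a non-recursive datatype $\Any(k,\Omega)$, with $k$ a number. We write $\Gamma_\V$ for its injections and projections
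\[
\Pi\Omega.\ A_j\to\Any(j,\Omega),\qquad \Pi\Omega.\ \Any(j,\Omega)\to A_j\qquad(1\le j\le r).
\]

The \emph{reduced form} of a formula is obtained by replacing $\Pi X{:}U.\tau$ with the equivalent $\cb U\to\tau$ wherever $U$ is not a schema and $X$ does not occur in $\tau$. An induction axiom is \emph{covered} by $\V$ if, in its reduced form, every atom is an instance of a member of $\V$ and the scope of every component is inhabited in the empty meta-context. The second condition concerns indices such as types and terms. Derivations that are merely assumed disappear in the reduced form and need not exist.

\subsection{Focused proof system}

Figure~\ref{fig:auto} presents the calculus. In a sequent $\Delta;\Gamma\seq\tau$, the context $\Gamma$ contains no atoms: adding an atom $\cb U$ to the assumptions means adding a fresh $X{:}U$ to $\Delta$. The first three rules are the computation-level calculus of \cite{SP}, with each phase written as one step. The rule \emph{right} performs both uniform phases, and the last premise of \emph{focus} corresponds to their blur rule.

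\begin{figure}[ht]
\[
\begin{array}{c}
\dfrac{\Delta,\Theta;\Gamma,\vec F\seq A}{\Delta;\Gamma\seq\Pi\Theta.\,\vec F\to A}\ \text{right}
\qquad\qquad
\dfrac{\Delta\Vdash C\Leftarrow U}{\Delta;\Gamma\seq\cb U}\ \text{level}
\\[1.6em]
\dfrac{(\Pi\Theta.\,\vec F\to A)\in\Gamma\qquad\Delta\Vdash\theta\Leftarrow\Theta\qquad
\Delta;\Gamma\seq\ms\theta F_j\ \ (\text{all }j)\qquad\Delta;\Gamma,\ms\theta A\seq B}
{\Delta;\Gamma\seq B}\ \text{focus}
\\[1.6em]
\dfrac{\Pi\Xi.\,\tau\ \text{ generalizes }\ \Delta;\Gamma\seq B\qquad\quad
\Delta;\Gamma\seq\Case_i(\tau)\ \ (\text{all }i)}{\Delta;\Gamma\seq B}\ \text{ind}
\end{array}
\]
\caption{Focusing calculus with automatic induction.}
\label{fig:auto}
\end{figure}

The rule \emph{ind} is new. A formula is \emph{present} in $\Delta;\Gamma$ if it belongs to $\Gamma$, or if it is an atom $\cb U$ with $\Delta\Vdash C\Leftarrow U$ for some $C$. A formula $\Pi\Theta.\,\vec F\to B'$ over $\Delta$ \emph{generalizes} the sequent $\Delta;\Gamma\seq B$ if there is a $\theta$ such that
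\[
\Delta\Vdash\theta\Leftarrow\Theta,\qquad\ms\theta B'=B,\qquad\text{and every }\ms\theta F_j\text{ is present in }\Delta;\Gamma .
\]
The condition is syntactic. To form an invariant, we select some assumptions, possibly add atomic facts witnessed by LF objects, and abstract over LF objects. The conclusion and all compound premises of the invariant must already occur in the sequent, up to this abstraction.

From now on, \emph{derivable} refers to Figure~\ref{fig:auto}. Weakening is admissible, and we use it silently. The following lemma is the completeness result of \cite{SP}. We recall the standard argument for our presentation.

\begin{lemma}\label{lem:pure}
$\Delta;\Gamma\vdash\tau$ holds if and only if $\Delta;\Gamma\seq\tau$ is derivable without \emph{ind}.
\end{lemma}

\begin{proof}
The three rules are sound and are stable under meta-substitution. Identity is admissible by induction on the formula. Cut on an atom is admissible by induction on the derivation of that atom, using substitution when we reach \emph{level}. For cut on a compound formula $F=\Pi\Theta.\vec F\to A$, we use induction on the number of connectives of $F$ and then on the derivation that assumes $F$. The derivation of $F$ ends in \emph{right}. To remove a focus on $F$ with substitution $\theta$, apply $\theta$ to the premise of that rule, and then cut the $\ms\theta F_j$ and $\ms\theta A$. With identity and cut, all rules of the sequent calculus are admissible.
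\end{proof}

\begin{theorem}[Soundness]
If $\Delta;\Gamma\seq\tau$ is derivable, then $\tau$ is provable with lemmas from $\Delta;\Gamma$.
\end{theorem}

\begin{theorem}[Completeness]\label{thm:complete}
Let the signature contain $\nat$ and $\eq$, and let the schemes include $(\mathrm N)$, $(\mathrm E_0)$ and $(\mathrm E_1)$.
\begin{enumerate}
\item[a)] If a $\forall\exists$ statement $\tau$ is provable with lemmas, then $\cdot\,;\cdot\seq\tau$ is derivable. This holds even if the given proof uses Peirce's law.
\item[b)] Allow datatypes and extended schemes, and let $\V$ be a vocabulary. Suppose that a closed formula $\tau$ is purely provable from closed assumptions $\Gamma$ and induction axioms covered by $\V$, and that the head of $\tau$ is an instance of a member of $\V$. Then $\cdot\,;\Gamma,\Gamma_\V\seq\tau$ is derivable.
\end{enumerate}
\end{theorem}

Soundness is immediate. The premises of \emph{ind} and an induction axiom give $\Pi\Xi.\tau$, which yields $B$ when applied to $\theta$ and to the present formulas.

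Completeness rests on two lemmas. For a number $g$, define the \emph{guarded} formula
\[
\gd gF\ =\ \Pi e{:}(\vdash\eq\ g\ 0).\,F .
\]
Then $\gd0F$ is purely equivalent to $F$. Every sequent $\Delta;\Gamma\seq\gd{\su t}F$ is derivable: apply \emph{right}, and then \emph{ind} with $(\mathrm E_0)$ and the goal as invariant. We call this \emph{refuting the guard}.

\begin{lemma}[Growth]\label{lem:grow}
Let $F=\Pi\Theta.\,\vec F\to B'$ generalize $\Delta;\Gamma\seq B$. If $\Delta,\Theta;\Gamma,\gd1F\seq B'$ is derivable, then so is $\Delta;\Gamma\seq B$.
\end{lemma}

\begin{proof}
Let $\tau(n)=\Pi e{:}(\vdash\eq\ 1\ n).F$, so that $\tau(0)=\gd1F$. The formula $\Pi n.\tau(n)$ generalizes the sequent, with $1$ for $n$ and $\mathsf{refl}$ for $e$. Apply \emph{ind} with $(\mathrm N)$. The base case follows by refuting the guard. After \emph{right}, the step case is
\[
\Delta,\,n,\,e{:}(\vdash\eq\ 1\ (\su n)),\,\Theta;\ \Gamma,\tau(n),\vec F\ \seq\ B'.
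\]
This sequent is generalized by $\Pi n'.\Pi e'{:}(\vdash\eq\ 1\ (\su n')).\,\tau(n')\to B'$, so we may apply \emph{ind} with $(\mathrm E_1)$. The only premise has the conclusion $\tau(0)\to B'$. After \emph{right}, it is a weakening of the given sequent.
\end{proof}

\begin{lemma}[Cut from one instance]\label{lem:cut}
Let $H$ be a formula over $\Delta,\Theta$, and let $\Delta\Vdash\theta_0\Leftarrow\Theta$ and $\Delta\Vdash\theta\Leftarrow\Theta$. Suppose that $\ms{\theta_0}H$ is present in $\Delta;\Gamma$. If $\Delta;\Gamma\seq\ms\theta H$ and $\Delta;\Gamma,\ms\theta H\seq B$ are derivable, then so is $\Delta;\Gamma\seq B$.
\end{lemma}

\begin{proof}
The formula $\ms{\theta_0}H\to B$ generalizes the sequent. By Lemma~\ref{lem:grow} we may therefore assume that $\gd1(\ms{\theta_0}H\to B)$ belongs to $\Gamma$. Put
\[
\kappa(m)=\Pi\Theta.\ H\to\bigl(\gd m(H\to B)\bigr)\to B .
\]
Then $\Pi m.\kappa(m)$ generalizes the sequent, with $1$ for $m$ and $\theta_0$ for $\Theta$. Apply \emph{ind} with $(\mathrm N)$. The base case $\kappa(0)$ is purely provable. The step case has goal $B$, new variables $m$ and $\Theta$, and assumptions that include $\kappa(m)$ and $H$. It is generalized by $\Pi m'.\,\kappa(m')\to B$, and we apply \emph{ind} with $(\mathrm N)$ again.

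In the new step case we have an assumption $\kappa(\su k)$. Focus on it, using the variables $\Theta$. Its first antecedent $H$ is an assumption, its second follows by refuting the guard, and its head is the goal.

In the new base case we have the assumption $\kappa(0)$. Focus on it, using $\theta$. Its antecedents are $\ms\theta H$ and $\gd0(\ms\theta H\to B)$, which follow from the two given sequents. Its head is the goal.
\end{proof}

We say that \emph{cut on $H$ is admissible at $\Delta;\Gamma\seq B$} if this sequent is derivable whenever $\Delta;\Gamma\seq H$ and $\Delta;\Gamma,H\seq B$ are.

\begin{proof}[Proof of Theorem~\ref{thm:complete}a]
After \emph{right}, the sequent to be derived is $\Delta_0;\cdot\seq R$. By assumption, $R$ is purely provable in $\Delta_0$ from induction axioms $I_1,\dots,I_m$ and closures of instances of Peirce's law. Call a formula an \emph{$R$-formula} if all its components have head $R$. Bound variables are always chosen outside $\Delta_0$.

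\medskip\noindent\emph{Step 1: making all heads equal.}
We use the negative translation with $R$ in place of falsity, as in \cite{Friedman}. Let $\cb U^R=(\Pi X{:}U.R)\to R$, and let $(-)^R$ commute with $\to$ and $\Pi$. Every $F^R$ is an $R$-formula.

The translation preserves pure provability. Only the rules for boxes need checking. An object of type $U$ proves $\cb U^R$. To unbox $\cb U^R$ while proving an $R$-formula, introduce the variables and antecedents of that formula and then apply $\cb U^R$ to the goal $R$.

Peirce's law $((F\to G)\to F)\to F$ is purely provable for $R$-formulas. Indeed, once the variables and antecedents of the final $F$ have been introduced, $F$ implies $R$, and $R$ implies $G$. Finally, $R^R$ implies $R$. Writing $J_l=I_l^R$, we conclude that
\begin{equation}\label{eq:main}
\Delta_0;J_1,\dots,J_m\vdash R .
\end{equation}
The translation commutes with $\Case_i$. Hence each $J_l$ has the form
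\begin{equation}\label{eq:J}
\Pi\Delta_p,\Xi,\Theta.\ \Case_1(\sigma)\to\dots\to\Case_n(\sigma)\to\vec G\to R,
\qquad\text{where }\sigma=\Pi\Theta.\,\vec G\to R .
\end{equation}

\medskip\noindent\emph{Step 2: empty types.}
Let $\Delta$ extend $\Delta_0$. Call a component of $J_1,\dots,J_m$ \emph{live} in $\Delta$ if its scope is inhabited in $\Delta$, and \emph{vacuous} otherwise. Live components stay live when $\Delta$ is extended. We show that $\Delta;\cdot\seq R$ is derivable for every such $\Delta$, by induction on the number of vacuous components.

Fix $\Delta$. Let $N$ consist of the formulas $\Pi\Theta'.R$, where $\Theta'$ ranges over the scopes of the vacuous components. These formulas can be used without proof, in the following sense.
\begin{quote}
$(*)$ Let $\Delta'$ extend $\Delta$, and let $F$ and the members of $\Gamma'$ be $R$-formulas. If $\Delta';\Gamma',N\vdash F$, then $\Delta';\Gamma'\seq F$ is derivable.
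\end{quote}
To see this, take a derivation without \emph{ind}, by Lemma~\ref{lem:pure}. All its atomic goals are $R$. A focus on a member of $N$ thus occurs at a sequent $\Delta'';\Gamma'',N\seq R$, and it exhibits an instance in $\Delta''$ of a scope that was not inhabited in $\Delta$. So $\Delta''$ has fewer vacuous components, and $\Delta'';\Gamma''\seq R$ is derivable by the induction hypothesis. Replace each lowest such focus by that derivation and erase $N$ everywhere else. This proves $(*)$.

For a live component $F=\Pi\Theta.\,\vec F\to R$ and a number $g$, define recursively
\[
F^g=\gd g\,\Pi\Theta.\ F_{j_1}^g\to\dots\to F_{j_k}^g\to R ,
\]
where $F_{j_1},\dots,F_{j_k}$ are the live antecedents of $F$. Every vacuous component is purely provable from $N$ in its outer scope. By induction on $F$, it follows that $F^0$ and $F$ are purely equivalent under $N$.

\medskip\noindent\emph{Step 3: cuts.}
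Let $F$ be a live component with outer scope $\Theta_o$, and let $g$ be a variable. We claim that cut on any instance of $F^g$, obtained by substituting for $g$ and $\Theta_o$, is admissible at any sequent $\Delta';\Gamma'\seq R$ with $\Delta'$ extending $\Delta$.

We use induction on $F=\Pi\Theta.\vec F\to R$. Let $(\theta_o,\theta)$ be an instance of its scope $\Theta_o,\Theta$ in $\Delta$. For each live antecedent $F_j$, the formula $\ms{\theta_o,\theta}F_j^1$ is derivable by refuting its guard. By the induction hypothesis we may add all these formulas to $\Gamma'$. The sequent is then generalized by
\[
\ms{\theta_o}\bigl(\Pi\Theta.\ F_{j_1}^1\to\dots\to F_{j_k}^1\to R\bigr).
\]
By Lemma~\ref{lem:grow} we may add its guarded version, which is $\ms{\theta_o}F^1$, and the goal remains $R$. Now one instance of $F^g$ is present. The two premises of the desired cut are still derivable, by weakening, so Lemma~\ref{lem:cut} proves the claim.

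\medskip\noindent\emph{Step 4: the induction axioms.}
By (\ref{eq:main}) and $(*)$, the goal $R$ is derivable in $\Delta$ from the assumptions $J_l^0$ with $J_l$ live. By Step 3, it remains to derive $\Delta;\cdot\seq J_l^0$ for each of them.

Write $J_l$ as in (\ref{eq:J}) and apply \emph{right}. The resulting sequent has goal $R$ and contains the variables $\Delta_p,\Xi,\Theta$. Its assumptions are the formulas $\Case_i(\sigma)^0$ and $G_j^0$ for the live antecedents of $J_l$. Let $\sigma'$ be $\sigma$ with its vacuous antecedents deleted and each live $G_j$ replaced by $G_j^0$. Then $\Pi\Xi.\sigma'$ generalizes the sequent, by the identity substitution. Apply \emph{ind} with the scheme of $I_l$.

Under $N$, the formulas $\sigma'$ and $\sigma$ are purely equivalent for all values of $\Xi$, and the assumptions imply every $\Case_i(\sigma)$. They therefore imply every $\Case_i(\sigma')$. These are $R$-formulas, so $(*)$ gives the premises of \emph{ind}.
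\end{proof}

The negative translation is not available for part b), because it would change the types of the constructors of a logical relation. We use the tagged union instead. It lets us disguise any atom as the current goal.

\begin{proof}[Proof of Theorem~\ref{thm:complete}b]
After \emph{right}, we have a sequent $\Delta;\Gamma'\seq B$ with $\Gamma_\V\subseteq\Gamma'$. Here $B=\ms{\omega_B}A_b$, where $A_b$ is the second copy of a member of $\V$. Let $A_t$ be $\cb{\vdash\eq\ 0\ 0}$. Let $J_1,\dots,J_m$ be the reduced forms of the given axioms.

Each atom occurrence $A$ in these formulas is $\ms\omega A_j$ for a first copy $A_j$. Let $A[k]$ be the instance of $\Any(k,\Omega)$ with $\omega$ for $\Theta_j$, with $\omega_B$ for $\Theta_b$, and with $\delta_i$ for every other $\Theta_i$. Under $\Gamma_\V$, the atom $A[j]$ is equivalent to $A$, the atom $A[b]$ is equivalent to $B$, and $A[t]$ is provable.

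For a component $F$, form $F^\sharp$ by guarding each of its non-atomic components with a variable $g$, and by replacing each atom occurrence $A$ with $A[k]$, using a separate variable $k$ for each occurrence. We need two instances of $F^\sharp$.
\begin{itemize}
\item In $F^{\mathrm{on}}$ we put $g=0$ and give each $k$ the index $j$ of its atom. This formula is purely equivalent to $F$ under $\Gamma_\V$.
\item In $F^{\mathrm{off}}$ we put $g=1$. We put $k=t$ for the atomic components and $k=b$ for the heads of the other components. Every instance of this formula is derivable, by the injection for $t$ or by refuting the guard.
\end{itemize}

We claim that cut on any instance of $F^\sharp$ is admissible at any sequent that extends $\Delta;\Gamma'$ and has goal $B$. We use induction on $F$. Let $(\theta_o,\theta)$ be a closed instance of the scope of $F$, with $\theta_o$ instantiating the outer scope. By Lemma~\ref{lem:cut}, it suffices to reduce the sequent to an extension with goal $B$ in which $\ms{\theta_o}F^{\mathrm{off}}$ is present.

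If $F$ is an atom, a focus on the injection for $t$ does this. Otherwise let $F=\Pi\Theta.\vec F\to A$ and $B'=\ms{\theta_o}A[b]$. By the induction hypothesis we may add the formulas $\ms{\theta_o,\theta}F_j^{\mathrm{off}}$. A focus on the projection for $b$ changes the goal from $B$ to $\ms\theta B'$. Lemma~\ref{lem:grow} then adds $\Theta$ and $\ms{\theta_o}F^{\mathrm{off}}$, and leaves the goal $B'$. A focus on the injection for $b$ changes the goal back to $B$. This proves the claim.

The goal $B$ is purely provable from $\Gamma'$ and the $J_l^{\mathrm{on}}$, so it remains to derive each $J_l^{\mathrm{on}}$. Let the corresponding axiom have parameters $\Delta_p$ and invariant $\sigma$, and let $\Pi\Theta.\vec G\to A$ be the reduced form of $\sigma$. Apply \emph{right}. Each variable $X{:}U$ of $\Delta_p,\Xi$ that was removed by reduction has left an assumption $\cb U^{\mathrm{on}}$, and a focus on a projection restores the variable. Put $\sigma'=\Pi\Theta.\,\vec G^{\mathrm{on}}\to A^{\mathrm{on}}$. Then $\Pi\Xi.\sigma'$ generalizes the sequent, and we apply \emph{ind}. The assumptions imply every $\Case_i(\sigma)$, and $\sigma'$ is equivalent to $\sigma$ for all values of $\Xi$. So the premises are purely provable, and Lemma~\ref{lem:pure} finishes the proof.
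\end{proof}

\section{Automation without generalization}

The rule \emph{ind} still chooses which assumptions to keep and which objects to abstract. We now remove both choices. The rule
\[
\frac{\cdot\,;\cdot\seq\Case_i(\Pi\Theta.\,\Gamma\to B)\quad(\text{all }i)}{\Xi,\Theta;\Gamma\seq B}\ \text{whole}
\]
takes the entire sequent as its invariant. The meta-context may be reordered to bring $\Xi$ to the front. Once the scheme and its variables have been chosen, the premises are determined. Up to weakening, \emph{whole} is a special case of \emph{ind}.

A signature is \emph{first-order} if it consists of \emph{sorts} and \emph{judgments}. A sort is a type whose constructors take sorts as arguments, and we require it to have a closed term. A judgment is a family indexed by sorts whose constructors are Horn clauses. A formula is first-order if all its LF contexts are empty, it has no context variables, and its atoms are judgments. A proof with lemmas is first-order if its conclusion and its induction axioms are. No type depends on a variable of judgment type, so we count such variables as atomic assumptions.

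\subsection{Example}

Suppose that we want to decide whether $\exists y.A(x,y)$ holds. We introduce a variable $y$, and then a number $n$ subject to the constraint
\[
(n=1\wedge A(x,y))\ \vee\ n=2 .
\]
This costs nothing, since $n=2$ is a solution. Now apply \emph{whole} to $n$. The case $n=0$ is absurd. In the case $n=\su n'$ there are two possibilities. If $n'=0$, then $y$ is a witness. If $n'=1$, the induction hypothesis says that any witness would prove the goal. So $n'$ behaves as the truth value of $\exists y.A(x,y)$. It is a variable in a single sequent, and a later induction can quantify over it.

There is one difficulty: the invariant also quantifies over $x$ and over the variables of the goal. To hold them fixed, we count upwards from a list of their values instead of from $0$.

\subsection{Completeness}

Let $\Sigma$ be first-order. The signature $\Sigma^+$ adds a sort $\tg$ with constructors $\nil$, $\mathsf{next}:\tg\to\tg$, and $\cons_\sigma:\sigma\to\tg\to\tg$ for every sort $\sigma$, including $\tg$. It also adds an equality judgment for every sort, with reflexivity as its constructor. For atoms $A$ and $R$, put
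\[
\Try_R(n,p,A)=(n=\nx p\to A\to R)\to(n=\nx(\nx p)\to R)\to R .
\]
The library $\Lambda$ consists of the universal closures of the following formulas. Here $\sigma$ ranges over the sorts, and $A$ and $R$ range over the judgments of $\Sigma^+$ applied to distinct variables.
\begin{enumerate}
\item[(L1)] Symmetry and transitivity of equality, its compatibility with each constructor of a sort and with each judgment, and injectivity of $\mathsf{next}$ and of each $\cons_\sigma$.
\item[(L2)] $\nx n=\nil\to R$ and $\nx n=\cons_\sigma\,x\,p\to R$.
\item[(L3)] $(\Pi x{:}\sigma.\,R)\to R$.
\item[(L4)] $(\Pi n{:}\tg.\,\Try_R(n,p,A)\to R)\to R$.
\end{enumerate}
This library is finite, and none of its members needs an induction hypothesis. Those in (L1) and (L2) hold by inversion, and those in (L3) and (L4) are purely provable.

\begin{theorem}[Completeness of induction on the whole sequent]\label{thm:whole}
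Let $\Sigma$ be a first-order signature, and let $\tau$ be a $\forall\exists$ statement with a first-order proof with lemmas. Then $\cdot\,;\Lambda\seq\tau$ has a derivation over $\Sigma^+$ that uses only \emph{right}, \emph{level}, \emph{focus} and \emph{whole}. The schemes it uses are those of the given proof and structural induction on $\tg$.
\end{theorem}

After \emph{right}, the sequent is $\Delta_0;\Lambda\seq R$. Let $\vec m$ be the sort variables of $\Delta_0$. Until the end of the proof, ``sequent'' means a first-order sequent with goal $R$ that extends this one, and derivations use the four rules of the theorem. We follow the construction semantically.

A \emph{world} is a set $w$ of first-order formulas, over a countably infinite supply of variables of each sort that includes $\vec m$, with the following properties. It contains $\Lambda$, it is closed under pure provability, it does not contain $R$, and for sort variables $\vec y$ not among $\vec m$,
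\begin{equation}\label{eq:W}
(\Pi\vec y.\ \vec F\to R)\in w\quad\text{iff}\quad\text{there are no terms $\vec t$ with all }\ms{\vec t/\vec y}F_j\in w .
\end{equation}
A \emph{state} of a sequent in $w$ is an assignment of terms to its sort variables that fixes $\vec m$ and sends all its assumptions into $w$.

By (L1), membership in $w$ is invariant under replacing $t$ by $t'$ when $(t=t')\in w$, and we identify such terms. The atoms in $w$ then define a classical structure $M_w$. By \emph{level}, it satisfies the Horn clauses of the signature, so pure provability is sound for it. In $M_w$ the constructors $\mathsf{next}$ and $\cons_\sigma$ are injective, and by (L2) no value of $\mathsf{next}$ is $\nil$ or a value of $\cons_\sigma$. By (\ref{eq:W}),
\begin{equation}\label{eq:try}
\Try_R(n,p,A)\in w\quad\text{iff}\quad M_w\models(n=\nx p\wedge A)\vee n=\nx(\nx p).
\end{equation}

\begin{lemma}\label{lem:nostate}
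A sequent that has no state in any world is derivable without induction.
\end{lemma}

\begin{proof}
This is Henkin's construction. Suppose that the sequent is not purely provable, and start with the set of its assumptions. Enumerate the formulas $\Pi\vec y.\vec F\to R$. If the current set does not purely prove the next one, add its antecedents with fresh variables for $\vec y$. This keeps $R$ unprovable. The deductive closure of the union is a world in which the identity is a state. The claim now follows from Lemma~\ref{lem:pure}.
\end{proof}

\begin{lemma}[Testing]\label{lem:test}
Let $S$ be a sequent, $\vec x$ some of its sort variables other than $\vec m$, and $A$ an atom over its variables. Let $p$ be the list of $\vec m,\vec x$ built from $\cons$ and $\nil$. Then $S$ is derivable from an extension $S'$ that has one new variable $n$ and contains the assumption $\Try_R(\nx n,p,A)$. In every world, the states of $S'$ are exactly the following extensions of states $s$ of $S$:
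\begin{itemize}
\item the extension by $n=p$, if $A$ holds in $s$;
\item the extension by $n=\nx p$, if $A$ holds in no state of $S$ that agrees with $s$ on $\vec x$.
\end{itemize}
\end{lemma}

\begin{proof}
Focus on (L4) to add $n$ and $\Try_R(n,p,A)$, and apply \emph{whole} to $n$. By (\ref{eq:try}), the cases for $\nil$ and $\cons_\sigma$ have no states, so Lemma~\ref{lem:nostate} closes them. Let $S'$ be the case for $\mathsf{next}$. It extends $S$ by $n$, by $\Try_R(\nx n,p,A)$, and by the induction hypothesis
\[
H(n)=\Pi\vec z\,'.\ \Gamma'\to\Try_{R'}(n,p',A')\to R'.
\]
Here $\vec z\,'$ is a fresh copy of all sort variables of $S$, including $\vec m$. The list $\Gamma'$ is the corresponding copy of all assumptions of $S$, and likewise for $p'$, $A'$ and $R'$.

By (\ref{eq:try}), the assumption $\Try_R(\nx n,p,A)$ says that either $n=p$ and $A$ holds, or $n=\nx p$. It remains to evaluate $H$ at these two values.

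Since $p$ begins with $\nil$ or $\cons$, both antecedents of $\Try_{R'}(p,p',A')$ follow from (L1) and (L2). Hence $H(p)$ belongs to every world.

In $\Try_{R'}(\nx p,p',A')$, the second antecedent again follows from (L1) and (L2). The first is equivalent to $Q=(p=p'\to A'\to R')$. Since $((Q\to R')\to R')$ is purely equivalent to $Q$, the formula $H(\nx p)$ is equivalent under $\Lambda$ to
\[
\Pi\vec z\,'.\ \Gamma'\to p=p'\to A'\to R'.
\]
By (L1), the equation $p=p'$ lets us replace $\vec m'$ and $\vec x\,'$ with $\vec m$ and $\vec x$. The head then becomes $R$. By (\ref{eq:W}), the resulting formula belongs to $w$ exactly when no state of $S$ with these values of $\vec x$ satisfies $A$.
\end{proof}

We call this step \emph{testing $A$ over $\vec x$}. Its \emph{yes-equation} is $n=p$ and its \emph{no-equation} is $n=\nx p$. Exactly one of them holds in each state of $S'$. The yes-equation holds if and only if $A$ holds in some state of $S$ with the same values of $\vec x$.

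Call $\vec x$ \emph{unconstrained} in $S$ if, in every world where $S$ has a state, every tuple of values for $\vec x$ occurs in some state. A test over $\vec x$ does not change which values of $\vec x$ occur, so it preserves this property.

\begin{lemma}[Evaluation]\label{lem:eval}
Let $\vec x$ be unconstrained in $S$, and let $\varphi(\vec x)$ be a formula of classical first-order logic. Then $S$ is derivable from an extension $S'$ in which $\vec x$ is still unconstrained, and for which there is an equation $E$ between tags that holds in a state if and only if $M_w\models\varphi(\vec x)$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$, written with $\neg$, $\wedge$ and $\exists$. A state of an extension restricts to a state of the original sequent, so equations obtained earlier keep their meaning.

If $\varphi$ is an atom, test it over $\vec x$ and take the yes-equation. For $\neg\psi$, evaluate $\psi$, test its equation over $\vec x$, and take the no-equation. For $\psi_1\wedge\psi_2$, evaluate both in turn to obtain $t_1=u_1$ and $t_2=u_2$, and take $\cons_\tg\,t_1\,t_2=\cons_\tg\,u_1\,u_2$. For $\exists y.\psi$, add $y$ by focusing on (L3). Then $\vec x,y$ is unconstrained. Evaluate $\psi$, test its equation over $\vec x$, and take the yes-equation.
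\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whole}]
Let $I$ be an induction axiom of the given proof. We show that any sequent $S$ is derivable from an extension that has states only in worlds with $M_w\models I$.

Let $I$ have invariant $\sigma$ and parameters $\Delta_p$. Let its meta-context $\Xi$ consist of sort variables $\vec x$ and atoms $A_1,\dots,A_r$. Call a tuple \emph{bad} if it satisfies the classical formula
\[
\varphi(\vec x)\ =\ A_1\wedge\dots\wedge A_r\wedge\exists\Delta_p.\Bigl(\bigwedge_i\Case_i(\sigma)\wedge\neg\sigma\Bigr),
\]
where any atoms in $\Delta_p$ are read as conjuncts. Thus $I$ holds if and only if there is no bad tuple.

Add fresh variables $\vec x$ by (L3), and test each $A_j$ over $\vec x$. Evaluate $\varphi$, and test its equation over the empty list. Now focus on the $\Try$ assumption of this last test. Its head is the goal, and its two antecedents give sequents $S_{\mathrm{yes}}$ and $S_{\mathrm{no}}$. The sequent $S_{\mathrm{no}}$ has states only in worlds without bad tuples, so it is the required extension.

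We must derive $S_{\mathrm{yes}}$. In any world where it has a state, the values of $\vec x$ in its states are exactly the bad tuples. Focus in turn on the $\Try$ assumption from the test of each $A_j$. Since $A_j$ holds in all states, the second antecedent gives a sequent without states. The first adds $A_j$ and an equation as assumptions, and does not change the states. We reach a sequent $S^*$ whose meta-context contains $\Xi$, and we apply \emph{whole} with the scheme of $I$.

Suppose that premise $i$ has a state in some world $w$. The atoms of $\Xi_i$ hold in this state. As the pattern and the calls are well typed, the tuples that they assign to $\vec x$ all satisfy $A_1,\dots,A_r$. In particular, we obtain a state of $S^*$ in which $\vec x$ has the value given by the pattern. This tuple is therefore bad. For the parameters that witness this, $\Case_i(\sigma)$ is true and $\sigma$ is false at the pattern. So $\sigma$ is false at some call $\rho_{ij}$, and the tuple of that call is bad too. Hence $S^*$ has a state with that tuple as the value of $\vec x$. Applying the induction hypothesis for $\rho_{ij}$ to this state gives $R\in w$, a contradiction. By Lemma~\ref{lem:nostate}, all premises are derivable.

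Treat all axioms of the given proof in this way. If the final sequent had a state in $w$, then $M_w$ would satisfy these axioms and the atoms of $\Delta_0$. By soundness it would satisfy $R$, which is impossible. Lemma~\ref{lem:nostate} completes the derivation.
\end{proof}

\subsection{Evaluation}

Theorem~\ref{thm:complete}a uses generalization and no library, while Theorem~\ref{thm:whole} uses a library and no generalization. We show that one of the two is needed.

Call a use of \emph{ind} at $\Delta;\Gamma\seq B$ \emph{plain} if $\Pi\Xi.\tau$ is $\Pi\Delta'.\,\Gamma'\to B$ for some $\Delta'\subseteq\Delta$ and $\Gamma'\subseteq\Gamma$. Up to weakening, this includes \emph{whole}. Call a first-order scheme \emph{structural} if it splits one variable $X$ of $\Xi$ in the usual way. That is, it has one case, given by the most general unifier, for each constructor whose target unifies with the type of $X$, and each call sends $X$ to an argument of that constructor.

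\begin{theorem}[Incompleteness of plain induction]\label{thm:limit}
Let a first-order signature contain $\nat$ and a judgment $\mathsf p$ whose only constructors have types $\Pi y.\,\mathsf p\ 0\ y$ and $\Pi x.\Pi y.\,\mathsf p\ x\ y\to\mathsf p\ (\su x)\ y$. Then $\Pi x.\cb{\vdash\mathsf p\ x\ x}$ is provable with lemmas, but it has no derivation from empty assumptions in which all uses of \emph{ind} are plain and structural.
\end{theorem}

\begin{proof}
The statement is an instance of $\Pi y.\Pi x.\cb{\vdash\mathsf p\ x\ y}$, which follows by $(\mathrm N)$.

Suppose that it has a derivation of the stated kind. Call an atom \emph{diagonal} if it is $\mathsf p\ (\mathsf s^i u)\ (\mathsf s^j u)$, where $u$ is a variable or $0$. All variables of the derivation are numbers or derivations of diagonal atoms, and all its atoms are diagonal. Indeed, substitution preserves diagonal atoms, a plain invariant contains only atoms of its sequent, and splitting a derivation of a diagonal atom yields only diagonal premises.

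Let $M$ be a proper elementary extension of the natural numbers, with a nonstandard element $c$. Let $\mathsf p\ x\ y$ hold if $x$ is standard or $y\ne c$. This interpretation satisfies both clauses, and every true atom is the conclusion of a clause with true premises. A diagonal atom is equivalent to $\mathsf s^j u\ne c$. So every formula of the derivation defines a set that is arithmetically definable from $c$.

Consider a use of \emph{ind}, and fix values for its parameters. Suppose that its cases are true and that its invariant has a counterexample. The \emph{measure} of a counterexample is the value of the split variable if that is a number, and otherwise the first index of its type. By definability there is a counterexample of least measure. Since $0$ and $\mathsf s$ are free constructors in $M$ and true atoms can be inverted, this counterexample is an instance of some pattern. One of the calls of that case is then a counterexample of smaller measure, a contradiction.

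All rules of the derivation are therefore sound in $M$. But $\mathsf p\ c\ c$ is false.
\end{proof}

Table~\ref{tab:results} summarizes the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l|l}
Rule&Signature&Extra assumptions&Statements&Complete\\\hline\hline
\emph{ind}&any with $\nat$, $\eq$&none&$\forall\exists$&yes\\\hline
\emph{ind}&also datatypes&tagged union&any, with a covered proof&yes\\\hline
\emph{whole}&first-order, with tags&library $\Lambda$&$\forall\exists$, with a first-order proof&yes\\\hline
plain \emph{ind}&first-order&none&$\forall\exists$&no
\end{tabular}
\caption{Automatic induction compared with proofs that use arbitrary lemmas.}
\label{tab:results}
\end{table}

\section{Related work}

\subsection{Proof environments based on HOAS}

The completeness theorem of Schwartzentruber and Pientka \cite{SP} concerns the logic without induction. Their tactic handles induction outside the calculus. Twelf's prover \cite{Twelf} alternates between splitting, generating induction hypotheses and searching. Its statements are all of the form $\forall\exists$, and an induction hypothesis does not become a premise of a later invariant. Our construction depends on the nested implications that \bel{} adds.

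The closest design is that of Baelde, Miller and Snow \cite{BMS}, whose prover Tac takes invariants from the current sequent within a focused calculus. The rule \emph{whole} follows their idea. Theorem~\ref{thm:whole} is not a statement about Tac itself, which has a different focusing discipline and a built-in equality. We know of no earlier result showing that such a rule is complete with respect to arbitrary first-order invariants. The theory of stratified types is developed in \cite{JPT}. Theorem~\ref{thm:complete}b uses only their constructors and elimination principles.

\subsection{General inductive theorem proving}

Generalizing a subgoal and then proving it by induction goes back to Boyer and Moore \cite{BM}. Johansson \cite{Johansson} surveys such top-down methods and the bottom-up methods developed to find the lemmas that they miss. Theorem~\ref{thm:complete} shows that a top-down calculus can be complete if it may keep quantified induction hypotheses inside later invariants and may generalize provable atomic facts.

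Hetzl and Wong \cite[Section~2.2]{HW} show that arithmetic needs invariants of unbounded quantifier complexity, so that no calculus for it has the subformula property. This agrees with our results, since each nested induction can raise the depth of implications by one. They also show that every theorem of Peano arithmetic is equivalent, over a weak base theory, to the universal closure of an inductive formula \cite[Theorem~3.1]{HW}. That formula is built from the given proof, whereas our invariants must match the sequent syntactically.

Masuoka and Tatsuta \cite{MT} show that cut cannot be eliminated from cyclic proofs, even though these have a substitution rule. In a cyclic proof the induction hypothesis is a back-link, so it cannot be placed inside another formula. The nonstandard model in Theorem~\ref{thm:limit} follows a familiar method, used for example in \cite{BT,HW}.

Several of our tools are borrowed. Step~1 of the completeness proof is the translation of G\"odel and Gentzen combined with Friedman's choice of the goal as falsity \cite{Friedman}. Making one induction do the work of several goes back to Gentzen \cite{Gentzen}. Benzm\"uller, Brown and Kohlhase \cite{BBK} observed that suitable assumptions simulate cut. They obtain the simulation by instantiating predicate quantifiers, which \bel{} does not have. Here the assumptions that simulate cut are produced by the induction rule.

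\section{Conclusion}

We have added automatic induction to the focusing calculus for core \bel{}. Given natural numbers and their equality, the resulting calculus derives the same $\forall\exists$ statements as the logic with arbitrary lemmas and non-mutual induction. With a tagged union and a condition on indices, the result extends to all statements and to logical relations. In the first-order case, a fixed library lets the invariant always be the whole sequent.

Three questions remain open. We do not know whether Theorem~\ref{thm:whole} extends to HOAS with a finite library, nor whether the side conditions of Theorem~\ref{thm:complete}b are necessary. It is also open whether the nested inductions used here can be organized into an effective search strategy.

\end{document}
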